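# STEPWISE KNOT DELETION IS NEARLY OPTIMAL FOR ADDITIVE PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

The log relative risk function in a proportional hazards model is taken to be a sum of main effects, each of which is fitted by a polynomial spline with many knots. The knot with the smallest Wald statistic is repeatedly deleted, and BIC chooses among the resulting fits. The squared $L_2$ error of this estimate is shown to be within a power of $\log n$ of the best trade-off between squared bias and variance over all subsets of the initial knots. Nothing is assumed about the spacing or the coefficients of the knots in the best subset, so the estimate adapts to unknown and spatially varying smoothness. In Gaussian white noise the same conclusion holds for every square-integrable signal. This covers ordinary greedy bottom-up segmentation.

*AMS subject classifications.* Primary 62G08; secondary 62N02, 41A15.

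*Key words and phrases.* Backward elimination, BIC, Cox model, free knot splines, oracle inequality, Wald statistic.

## 1. Introduction.

Polynomial splines allow the covariate effects in the model of Cox (1972) to be estimated without assuming linearity. Huang, Kooperberg, Stone and Truong (2000) found the rate of convergence of the maximum partial likelihood estimate over a spline space fixed in advance. The estimate that they computed is of another kind: basis functions are added according to Rao statistics and deleted according to Wald statistics, and a model is chosen by BIC. The same separation of theory from practice runs through the work on hazard regression and extended linear models [Kooperberg, Stone and Truong (1995); Stone, Hansen, Kooperberg and Truong (1997)]. The theory needs a number of knots matched to the unknown smoothness, and it does not apply to knots selected stepwise.

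The purpose of this paper is to close that gap for stepwise deletion in additive models. This procedure goes back to Smith (1982) and was developed by Kooperberg and Stone (1992) and Breiman (1993). It starts from a large set $\mathcal K_0$ of knots and removes the least significant one at each step. Let $\alpha$ be the log relative risk function, $n$ the sample size and $\mathbb G(\mathcal K)$ the space of additive splines with knots in $\mathcal K$. The natural benchmark is

$$\Delta_n(\alpha)=\min_{\mathcal K\subset\mathcal K_0}\Big\{\inf_{g\in\mathbb G(\mathcal K)}\|g-\alpha\|_{L_2}^2+\frac{1+\#\mathcal K}{n}\Big\},\tag{1}$$

the order of error available to someone who chooses the knots knowing $\alpha$. Stepwise deletion inspects a single chain of subsets and never restores a knot. We prove that it nevertheless attains (1) up to a power of $\log n$.

Bounds of this type are known for other methods. Penalized model selection [Barron, Birgé and Massart (1999)] and free knot estimation [Stone and Huang (2002)] optimize globally over the knots. Dyadic CART [Donoho (1997)] optimizes over a fixed tree. Total variation penalties are spatially adaptive [Mammen and van de Geer (1997)] and give nearly parametric rates for splines under spacing conditions [Guntuboyina, Lieu, Chatterjee and Sen (2020)]. Forward greedy methods are studied by Barron, Cohen, Dahmen and DeVore (2008), Li and Siegel (2024) and, for trees, Xu, Cai and Tan (2026). General results on backward steps assume small noise [Couvreur and Bresler (2000)] or sparse eigenvalue conditions [Zhang (2011)], neither of which is available for truncated powers on a fine grid.

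The closest work is that of Acharya, Diakonikolas, Li and Schmidt (2016) and Fryzlewicz (2018) on discontinuous fits in univariate regression. They modify bottom-up merging so that a fixed proportion of the segments is merged in each pass, and they bound the error by counting the merges that straddle a change point. We borrow this way of accounting for the error. For the unmodified rule, which deletes one knot at a time, we know of no earlier oracle inequality, even for step functions in Gaussian noise.

The obstacle is accumulation. One deletion loses little of the signal, but there are far more deletions than the ideal model has knots, and most of them are decided by noise. The rule does not stop a long polynomial piece from absorbing its neighbors in turn and carrying an error far from where it arose. We show that the noise itself stops this. When the smallest Wald statistic first exceeds $s^2$, the knots sustained by noise have density at most $e^{-s^2/2}$, apart from logarithmic factors. Isolated noise spikes whose knots outlast this level occur with the same density. Because the two exponents agree, few knots sustained by noise lie between consecutive spikes, and the spikes confine the loss.

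Section 2 states the results and Section 3 discusses their scope. Section 4 analyzes a perturbed deletion path in Gaussian noise, and Section 5 derives the theorems from that analysis. The lemmas on splines and on the partial likelihood are proved in the Appendix.

## 2. Main results.

### 2.1. *Theoretical set-up.*

Let $T$ be a survival time, $C$ a censoring time and $\mathbf X\in[0,1]^L$ a vector of time-independent covariates, with $T$ and $C$ conditionally independent given $\mathbf X$. We observe $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. Suppose that

$$P(T>t\mid\mathbf X=\mathbf x)=\exp\big(-\Lambda_0(t)e^{\alpha(\mathbf x)}\big),\qquad \alpha(\mathbf x)=\alpha_1(x_1)+\dots+\alpha_L(x_L).$$

The components of $\alpha$ and of its estimates are centered to have integral zero. We write $a\lesssim b$ if $a/b$ is bounded and $a\asymp b$ if also $b\lesssim a$. The letter $M$ denotes a generic constant.

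CONDITION 1. (i) *For some $\tau$, $P(C\le\tau)=1$, $P(C=\tau\mid\mathbf X)$ is bounded away from zero, and $\Lambda_0$ is continuous with $0<\Lambda_0(\tau)<\infty$.* (ii) *The density $f_{\mathbf X}$ of $\mathbf X$ is bounded away from zero and infinity.* (iii) *The functions $f_{\mathbf X}$, $\alpha$ and $P(C\ge t\mid\mathbf X=\cdot)$ are Hölder continuous with some exponent $\kappa\in(0,1]$, uniformly in $t$.*

Fix an order $k\ge1$; linear splines have $k=2$ and cubic splines have $k=4$. Let $\mathcal K_0$ consist of the knots $1/J,\dots,(J-1)/J$ in each covariate. For $\mathcal K\subset\mathcal K_0$, the space $\mathbb G(\mathcal K)$ is spanned by the polynomials of degree less than $k$ in a single covariate and the truncated powers $(\cdot-x)_+^{k-1}$, $x\in\mathcal K$. Let $\beta_x(g)$ be the coefficient in $g$ of the truncated power at $x$. Let $\rho_n$ be the largest of the uniform distances from $\alpha_1,\dots,\alpha_L$ to the splines on the full grid.

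CONDITION 2. *For some $\epsilon>0$, $n^\epsilon\le J\le n^{1/2-\epsilon}$. Moreover, $\rho_n^2\lesssim J/n$.*

The second requirement says that the initial model is not oversmoothed. It holds for Lipschitz components if $J\ge n^{1/3}$.

### 2.2. *Stepwise deletion.*

The partial log-likelihood is

$$\ell(g)=\sum_i\delta_i\Big[g(\mathbf X_i)-\log\sum_{i':\,Y_{i'}\ge Y_i}e^{g(\mathbf X_{i'})}\Big].\tag{2}$$

Write $H_g=-\ell''(g)$ for the observed information, viewed as a bilinear form. Given $\mathcal K_j$, let $g_j$ maximize $\ell$ over $\mathbb G(\mathcal K_j)$. The Wald statistic of $x\in\mathcal K_j$ is the squared ratio of $\beta_x(g_j)$ to its usual standard error. Equivalently,

$$W_j(x)=\min\{H_{g_j}(v,v):v\in\mathbb G(\mathcal K_j),\ \beta_x(v)=\beta_x(g_j)\}.\tag{3}$$

Let $x_j$ minimize $W_j$, with ties broken arbitrarily, set $\mathcal K_{j+1}=\mathcal K_j\setminus\{x_j\}$, and continue until no knots remain. The estimate is $\hat\alpha=g_{\hat\jmath}$, where $\hat\jmath$ minimizes $-2\ell(g_j)+(\log n)\,\#\mathcal K_j$.

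THEOREM 1. *Suppose Conditions 1 and 2 hold. There is a constant $A$, depending only on $k$, $L$ and the constants in these conditions, such that, with probability tending to one, all the fits $g_j$ exist uniquely and*

$$\|\hat\alpha-\alpha\|_{L_2}^2=\sum_{l=1}^L\|\hat\alpha_l-\alpha_l\|_{L_2}^2\le(\log n)^A\Delta_n(\alpha).$$

REMARKS.

1. The minimum in (1) is over $2^{L(J-1)}$ models, whereas the procedure fits at most $LJ$.
2. The penalty is exactly that of BIC. The proof finds a good model before the smallest Wald statistic exceeds $2\log J$, and $2\log J\le(1-2\epsilon)\log n$.

### 2.3. *White noise and segmentation.*

Suppose instead that we observe $dZ=\alpha(x)\,dx+n^{-1/2}dB$ on $[0,1]$, where $B$ is Brownian motion. Apply the procedure, without centering, to $\ell(g)=n\int g\,dZ-(n/2)\int g^2$, using the penalty $2\log J$ per knot.

THEOREM 2. *There are constants $A$ and $J_0$, depending only on $k$, with the following property. For every $n$ and every $J\ge J_0$, with probability at least $1-1/J$,*

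$$\|\hat\alpha-\alpha\|_{L_2}^2\le(\log J)^A\Delta_n(\alpha)\qquad\text{simultaneously for all }\alpha\in L_2[0,1].$$

For $k=1$ and $J=n$, the data amount to $n$ independent normal variables with unit variance and arbitrary means. The procedure starts from singletons and repeatedly merges the two adjacent segments whose union increases the residual sum of squares least. If the means have $r$ changes, of any sizes and at any locations, the average squared error is at most $(r+1)(\log n)^A/n$.

### 2.4. *Application to rates of convergence.*

COROLLARY 1. *Suppose Condition 1 holds and $J\le n^{1/2-\epsilon}$. Up to a power of $\log n$, the error $\|\hat\alpha-\alpha\|_{L_2}^2$ is*

(i) *$O_P(n^{-2p/(2p+1)})$ if the components have Hölder smoothness $p\in(1/2,k]$ and $J\ge n^{1/(2p+1)}$;*

(ii) *$O_P(n^{-2k/(2k+1)})$ if $k\ge2$, $J\ge n^{1/3}$ and the components have weak derivatives of order $k-1$ of bounded variation;*

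(iii) *$O_P(n^{-1})$ if $k\ge2$, $J\ge n^{1/3}$ and the components are splines of order $k$ with finitely many simple knots, not necessarily on the grid.*

Part (i) recovers, up to logarithms, the optimal rate that Huang, Kooperberg, Stone and Truong (2000) obtained with the number of knots tuned to $p$. In (ii) with $k=2$ the rate is $n^{-4/5}$, whereas linear smoothers for the corresponding regression problem cannot improve on $n^{-3/4}$ [Donoho and Johnstone (1998)].

## 3. Discussion.

The theorems justify the practice of starting with too many knots and letting Wald statistics remove them. One initial grid serves for a whole range of smoothness classes, and no smoothness of the baseline hazard is needed.

Several questions remain open. The exponent $A$ given by the proof is large, and we do not know whether $A=1$ is possible. The analysis concerns deletion from the full grid, with the polynomial terms retained; it does not cover deletion from a smaller model built by stepwise addition. Correct specification is used to match the variance of the score with the information. Finally, the proof relies on the local basis of a univariate spline space. The span of an arbitrary set of tensor products of truncated powers need not have such a basis, so interactions call for another argument.

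## 4. The deletion path.

In this section the grid cells have unit length and the noise has unit variance. Let $\Omega$ be the disjoint union of $L$ copies of $[0,J]$, and let $\mathcal K_0$ be its interior integer points. Intervals are understood to lie in one copy and to have integer endpoints. Let $w$ be bounded away from zero and infinity, with $|w(y)-w(y')|\lesssim(|y-y'|/J)^\kappa$ on each copy. Set $\langle f,g\rangle=\int_\Omega fgw$, with norm $\|\cdot\|$.

Let $\mathbb S(\mathcal K)$ be the splines of order $k$ on $\Omega$ with knots $\mathcal K$, let $P_{\mathcal K}$ be the orthogonal projection onto this space, and put $\mathbb S_0=\mathbb S(\mathcal K_0)$. For $x\in\mathcal K$, let $u_x$ be a unit vector in $\mathbb S(\mathcal K)$ orthogonal to $\mathbb S(\mathcal K\setminus\{x\})$.

A *piece* is a polynomial of degree less than $k$ times the indicator of an interval. The noise $\xi$ is a random element of the span of the pieces whose restriction to each copy is standard Gaussian relative to $\langle\cdot,\cdot\rangle$. Different copies may be dependent. Put $\lambda=\log J$, and write $a\preceq b$ for $a\le\lambda^Mb$. Throughout, $J$ is sufficiently large.

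Let $K$ be a self-adjoint operator of the form $Kf(y)=J^{-1}\langle K(y,\cdot),f\rangle$. We assume that its kernel is bounded and satisfies in $y$ the Hölder condition imposed on $w$, uniformly in the other argument, and that $\langle(I+K)f,f\rangle\gtrsim\|f\|^2$.

Consider $\theta\in\mathbb S_0$, a number $m\ge1$ and a sequence $\mathcal K_{j+1}=\mathcal K_j\setminus\{x_j\}$, where $x_j$ minimizes a function $W_j$ on $\mathcal K_j$. Write $P_j$ and $u_{jx}$ for the objects associated with $\mathcal K_j$, and put $D_j=\|\theta-P_j\theta\|^2$. Let $j(s)$ be the first $j$ at which $\min W_j>s^2$ or $\mathcal K_j$ is empty. Let $h_x$ be the shortest support length of a B-spline on the current mesh that has $x$ as a knot.

CONDITION 3. *For $j\le j(\sqrt{2\lambda})$ there are $g_j,r_j\in\mathbb S_0$ such that, with $e_j=g_j-\theta$:*

(i) $g_j=P_j(\theta+\xi+r_j-Ke_j)$;

(ii) $W_j(x)^{1/2}=\omega_{jx}|\langle g_j,u_{jx}\rangle|$, *where* $\omega_{jx}\gtrsim1$ *and* $|\omega_{jx}-1|\lesssim(h_x/J)^{1/2}+J^{-\epsilon}$;

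(iii) $\|r_0\|^2\le m$, *and* $\|r_j-r_i\|^2\le J^{-1-\epsilon}(j-i)(m+D_j)$ *for* $i<j$.

PROPOSITION 1. *There are a constant $A$ and an event of probability at least $1-1/J$, determined by $\xi$, on which the following holds. Suppose that Condition 3 is satisfied and that some $S\subset\mathcal K_0$ has $\#S\le m$ and $\|\theta-P_S\theta\|^2\le m$. Then there is a step $j_*$ such that $W_j(x_j)<2\lambda$ for $j<j_*$ and*

$$\#\mathcal K_{j_*}+\|e_{j_*}\|^2\le\lambda^Am.$$

### 4.1. *Preliminary lemmas.*

On an interval with given interior knots and $k$-fold boundary knots, let $N_i$ be the B-splines that sum to one, and put $B_i=N_i/\|N_i\|$. Let $h_i$ be the length of the support of $N_i$, and $h_{ii'}$ the length of the smallest interval containing the supports of $N_i$ and $N_{i'}$. The $B_i$ form a Riesz basis, uniformly in the knots. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on each copy, so that $\|\mathcal Mf\|\lesssim\|f\|$. The next three lemmas are proved in Section A.1.

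LEMMA 1. *For some $\gamma<1$, uniformly in the interval and the knots, the inverse $(a_{ii'})$ of the matrix $(\langle N_i,N_{i'}\rangle)$ satisfies $|a_{ii'}|\lesssim\gamma^{|i-i'|}/h_{ii'}$. Consequently, $|P_{\mathcal K}f|\lesssim\mathcal Mf$.*

LEMMA 2. *Let $x\in\mathcal K$, write $u_x=\sum_ic_iB_i$, and let $i_x$ index any B-spline having $x$ as a knot. Let $h_{ix}$ be the larger of $h_x$ and the length of the smallest interval containing $x$ and the support of $B_i$. Then:*

(i) $|c_i|\lesssim\gamma^{|i-i_x|}(h_x/h_{ix})^{1/2}$;

(ii) $|\langle f,u_x\rangle|\lesssim h_x^{1/2}\inf_{[x,x+1]}\mathcal Mf$ *and* $\sum_{x\in\mathcal K}\langle f,u_x\rangle^2\lesssim\|f\|^2$;

(iii) $|\beta_x(g)|\lesssim|\langle g,u_x\rangle|\lesssim h_x^k|\beta_x(g)|$ *for* $g\in\mathbb S(\mathcal K)$.

Since $\|Ke\|_\infty\lesssim J^{-1/2}\|e\|$, part (ii) gives

$$|\langle Ke,u_x\rangle|\lesssim(h_x/J)^{1/2}\|e\|.\tag{4}$$

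Let $I_x$ extend from the $q$th knot on the left of $x$ to the $q$th knot on its right, stopping at the ends of the copy if necessary.

LEMMA 3. *There is a choice of $q\asymp\lambda$ for which the following hold, where $g^*\in\mathbb S(S)$ and $b=g^*-P_{\mathcal K}g^*$.*

(i) *The part of $u_x$ outside $I_x$ has norm at most $J^{-2}$.*

(ii) *If $I_x\cap S=\varnothing$, then $|\langle g^*,u_x\rangle|\le J^{-2}\|b\|$.*

(iii) *If an interval $I$ has no point of $S$ in its interior and contains $[x-1,x+1]$ in its middle third, then $\langle g^*,u_x\rangle^2\lesssim h_x^{2k}|I|^{-1}\int_Ib^2$.*

### 4.2. *Peaks and spikes of the noise.*

Put $\eta=\lambda^{-1/2}$ and $R=\lceil\lambda^3\rceil$. A *level* is a multiple $s$ of $\eta$ in $[1,\sqrt{2\lambda}]$. Set $d(s)=\lceil\lambda^9e^{s^2/2}\rceil$. Changing $s$ by $O(\eta)$ changes $e^{s^2/2}$ by a bounded factor.

A *peak of height $t$* is a unit vector $v$ that is a sum of at most $Q$ pieces on nonoverlapping intervals of one copy and satisfies

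$$\|v\|_\infty^2\operatorname{diam}(\operatorname{supp}v)\le\lambda^4,\qquad\langle\xi,v\rangle\ge t.$$

The constant $Q$ is fixed in Lemma 5.

Let $\psi$ be the normalized B-spline with knots $y,\dots,y+k$. It is a *spike of height $t$* if $\langle\xi,\psi\rangle\ge t$ and $\xi'=\xi-\langle\xi,\psi\rangle\psi$ satisfies

$$|\langle\xi',v\rangle|\le M_0(\log\lambda)^{1/2}\|v\|$$

for every piece $v$ supported in the *window* $[y-R^2,y+R^2]$.

LEMMA 4. *For a suitable constant $M_0$, the following hold with probability at least $1-1/J$.*

(a) *$|\langle\xi,v\rangle|\lesssim\lambda^{1/2}\|v\|$ for every piece $v$, and $\|\xi1_I\|^2\lesssim|I|$ for every interval with $|I|\ge\lambda$.*

(b) *For every level $s$, each interval of length at least $d(s)/4$ contains a spike of height $s+2\eta$ together with its window.*

(c) *For every level $s$, no interval of length at most $2d(s)$ supports more than $\lambda^M$ peaks of height $s-2\eta$ with nonoverlapping supports.*

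PROOF. Part (a) follows from chi-square tail bounds and a union bound over $O(J^2)$ intervals.

For (b), the variable $\langle\xi,\psi\rangle$ is independent of $\xi'$ on its copy. The condition on $\xi'$ involves $O(R^4)$ intervals, so it has probability at least $1/2$ when $M_0$ is large. A given $\psi$ is therefore a spike of the required height with probability $\gtrsim\lambda^{-1/2}e^{-s^2/2}$. The interval contains $\gtrsim\lambda^3e^{s^2/2}$ disjoint windows, which are independent. The probability that none succeeds is at most $e^{-\lambda^2}$.

For (c), let $v$ be a peak and let $a$ be the largest power of two not exceeding $\max(1,\lambda^{-7}\operatorname{diam}\operatorname{supp}v)$. Shrink each piece of $v$ to the largest subinterval with endpoints in $a\mathbb Z$. If $a=1$, nothing changes. Otherwise at most $2Q$ pieces are removed, each of squared norm $O(\lambda^{-3})$, and by (a) this changes $\langle\xi,v\rangle$ by $O(1/\lambda)$.

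What remains belongs to the space of piecewise polynomials on at most $Q$ intervals, with endpoints in $a\mathbb Z$ and within a span of $2\lambda^7a$. The projection of $\xi$ onto that space has norm at least $s-3\eta$. For a fixed space, whose dimension is at most $Qk$, this event has probability $\preceq e^{-s^2/2}$. There are $\preceq d(s)$ such spaces in the given interval, so the probabilities sum to at most $\mu=\lambda^M$, where we may take $M\ge2$. Spaces with nonoverlapping supports give independent events. Hence $r=\lceil e^2\mu\rceil$ of them occur with probability at most $\mu^r/r!\le e^{-\lambda^2}$. A union bound over levels and intervals completes (b) and (c). □

From now on we work on this event. By (a) and Lemma 2, uniformly in $\mathcal K$,

$$\|\xi\|_\infty+|\langle\xi,B_i\rangle|+|\langle\xi,u_x\rangle|\lesssim\lambda^{1/2},\qquad\|P_{\mathcal K}\xi\|^2\lesssim\min\{J,\lambda(1+\#\mathcal K)\}.\tag{5}$$

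LEMMA 5. *The constant $Q$ can be chosen so that the following holds. If $R$ consecutive knots of $\mathcal K$ all satisfy $|\langle\xi,u_x\rangle|\ge t\ge1$, then a peak of height $t-\eta$ is supported between the first and the last of them.*

PROOF. Start at a B-spline in the middle of the run. Whenever a B-spline within $2q$ indices is less than half as long, move to it. There are at most $\log_2J$ moves, and $q\log_2J=o(R)$. We thus reach an index $i_0$ such that all B-splines within $2q$ indices of $i_0$ have their knots in the run and have length at least $h/2$, where $h=h_{i_0}$. We may assume that all of these satisfy $|\langle\xi,B_i\rangle|<t$, since otherwise $\pm B_i$ is the required peak.

Let $x$ be a knot of $B_{i_0}$, and consider the B-splines supported within distance $Rh$ of $x$. Their indices are consecutive and include $i_0$. Let $Q_0$ be a large constant.

Suppose first that there are at most $Q_0$ of them. Let $v$ be the part of the expansion of $u_x$ that they contribute. By Lemma 2(i), the omitted coefficients have absolute sum $O(R^{-1/2})$. By (5), $|\langle\xi,v\rangle|/\|v\|\ge t-O(1/\lambda)$.

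Otherwise take $Q_0$ consecutive ones that include $B_{i_0}$. For each such index $i$, Lemma 2(i), applied at a knot of $B_i$, gives

$$t\lesssim\sum_{i'}\gamma^{|i'-i|}|\langle\xi,B_{i'}\rangle|.$$

The terms more than $2q$ indices from $i_0$ contribute $o(1)$ by (5), and in the others $|\langle\xi,B_{i'}\rangle|<t$. So there are constants $q_1$ and $M_1$, not depending on $Q_0$, such that $|\langle\xi,B_{i'}\rangle|\ge t/M_1$ for some $i'$ within $q_1$ of $i$. If $Q_0$ is large, $\lceil M_1^2\rceil$ such B-splines with nonoverlapping supports can be found among the $Q_0$. Their sum $v$, taken with the appropriate signs, has $\langle\xi,v\rangle/\|v\|\ge t$.

In both cases $v/\|v\|$ has at most $Q=Q_0+k$ pieces, squared supremum $O(1/h)$ and support of diameter at most $2Rh$. Up to sign it is a peak of height $t-\eta$. □

LEMMA 6. *Let $\psi$ be a spike of height $t$ whose knots $y,\dots,y+k$ all belong to $\mathcal K$. Let $x\in\mathcal K$ with $|x-y|\le R$. Then $h_x\lesssim R$, and:*

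(a) *if $x$ is not a knot of $\psi$, then $|\langle\xi,u_x\rangle|\lesssim(\log\lambda)^{1/2}$;*

(b) *if $x$ is a knot of $\psi$, then $|\langle\xi,u_x\rangle|\ge t/M-M(\log\lambda)^{1/2}$;*

(c) *if the only knots within $R$ of $y$ are those of $\psi$, then $|\langle\xi,u_x\rangle|\ge t-M/\lambda$.*

PROOF. The interval spanned by $x$ and the knots of $\psi$ contains $k+1$ consecutive knots including $x$, so $h_x\le R+k$. In the expansion of $u_x$, the B-splines not supported in the window have coefficients of absolute sum $O(R^{-1/2})$. Using (5) for these and the definition of a spike for the others, we get $|\langle\xi',u_x\rangle|\lesssim(\log\lambda)^{1/2}$. By Lemma 2(iii), $\langle\psi,u_x\rangle$ vanishes in case (a) and is bounded away from zero in case (b). This proves (a) and (b).

In case (c), $h_x=k$, and every B-spline other than $\psi$ has $h_{ix}\gtrsim R$. Thus $u_x$ differs from $\pm\psi$ by a combination whose coefficients have absolute sum $O(R^{-1/2})$, and (5) applies. □

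### 4.3. *Number of surviving knots.*

We now begin the proof of Proposition 1. Set

$$g^*=P_S\theta,\qquad b_j=g^*-P_jg^*,\qquad f_j=\theta-g^*+r_j,\qquad u_j=u_{jx_j}.$$

The deleted directions $u_j$ are orthonormal. Moreover, $b_0=0$, $\|b_{j+1}\|^2-\|b_j\|^2=\langle g^*,u_j\rangle^2$ and $|D_j^{1/2}-\|b_j\||\le m^{1/2}$. Condition 3(i) gives

$$\langle g_j,u\rangle=\langle\xi,u\rangle+\langle g^*,u\rangle+\langle f_j,u\rangle-\langle Ke_j,u\rangle,\qquad u\in\mathbb S(\mathcal K_j).\tag{6}$$

It also says that $(I+K)e_j-\xi-r_j$ is orthogonal to $P_je_j=e_j+\theta-P_j\theta$. Since $I+K$ is bounded and coercive,

$$\|e_j\|^2\lesssim D_j+\|P_j\xi\|^2+\|r_j\|^2.\tag{7}$$

We use three large integers $\Gamma$, $A_1$ and $A_2$, chosen in this order. The constants implicit in $\lesssim$ and $\preceq$ do not depend on them, although the required size of $J$ does. Let $s_0$ be the smallest level with $s_0^2\ge2A_1\log\lambda$, so that $d(s_0)\ge\lambda^{A_1}$. Put $s_1=\Gamma s_0$ and $\bar m=\lambda^{A_2}m$.

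If $d(s_1)>J/\bar m$, then $J$ is at most $m$ times a power of $\lambda$, and by (5) and (7) the proposition holds with $j_*=0$. Otherwise let $s_*\ge s_1$ be the largest level with $d(s_*)\le J/\bar m$, and put $j_*=j(s_*)$. Then $s_*^2<2\lambda$ and $J/d(s_*)\asymp\bar m$.

Call a step $j\le j_*$ *regular* if $D_j\le\bar m$. Since $D_0=0$ and $D_j$ is nondecreasing, the regular steps form an initial segment. Our aim is to show that $j_*$ is regular.

LEMMA 7. *Suppose $\sum_a\langle f,v_a\rangle^2\le E\|f\|^2$ for all $f$, and let the $j_a$ be regular steps. Then $\sum_a\langle f_{j_a},v_a\rangle^2\lesssim Em$. In particular, $\|r_j\|^2\lesssim m$ and $\|e_j\|^2\lesssim J$ at regular steps.*

PROOF. We use the dyadic device of Rademacher and Menshov. Let $[j]_\nu$ be $j$ rounded down to a multiple of $2^\nu$, and write

$$f_j=f_0+\sum_\nu\big(r_{[j]_\nu}-r_{[j]_{\nu+1}}\big).$$

For fixed $\nu$, the distinct nonzero differences are increments over nonoverlapping ranges of regular steps. By Condition 3(iii), their squared norms sum to $O(J^{-\epsilon}\bar m)$. Group the indices $a$ according to which increment occurs, and apply the hypothesis to each group. Minkowski's inequality over the $O(\lambda)$ values of $\nu$ then bounds the sum by a multiple of $E(m+\lambda^2J^{-\epsilon}\bar m)\lesssim Em$. For the last assertions, use a single unit vector, and then (5) and (7). □

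For a level $s$ with $d(s)\le J$, cut $\Omega$ into intervals with lengths between $d(s)$ and $2d(s)$. These are the *$s$-blocks*.

LEMMA 8. *Let $s\in[s_0,s_*]$ be a level and let $j\ge j(s)$ be regular. For every union $U$ of $s$-blocks,*

$$\#(\mathcal K_j\cap U)\preceq m+|U|/d(s),\qquad\#\mathcal K_j+\|e_j\|^2\preceq J/d(s).$$

PROOF. Write $d=d(s)$ and first let $j=j(s)$. Put $\Xi=\lambda^4(1+\|e_j\|^2)^{1/(1+2\kappa)}$. Call $x\in\mathcal K_j$ exceptional if

$$I_x\cap S\ne\varnothing,\qquad\text{or}\qquad|\langle f_j,u_{jx}\rangle|>\eta/2,\qquad\text{or}\qquad|I_x|>J/\Xi.$$

There are $O(qm)$ knots of the first kind. By Lemmas 2(ii) and 7, there are $O(\lambda m)$ of the second. A block contains $O(q(1+d\Xi/J))$ of the third kind. Indeed, apart from its first and last $q$ knots, the intervals $I_x$ lie within the block and overlap at most $2q$ times.

Let $x$ be nonexceptional. As $u_{jx}$ is orthogonal to constants, the Hölder condition on $K$ and Lemma 3(i) give

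$$|\langle Ke_j,u_{jx}\rangle|\lesssim\|e_j\|\big\{(|I_x|/J)^{1/2+\kappa}+J^{-2}\big\}\lesssim\lambda^{-2}.$$

Also $\omega_{jx}=1+O(\lambda^{-2})$, and $\langle g^*,u_{jx}\rangle=O(1/J)$ by Lemma 3(ii). Since $W_j(x)>s^2$, (6) yields $|\langle\xi,u_{jx}\rangle|\ge s-\eta$.

By Lemma 5, each run of $R$ consecutive nonexceptional knots supports a peak of height $s-2\eta$. By Lemma 4(c), a block contains $\preceq1$ disjoint runs of this sort. Therefore

$$\#(\mathcal K_j\cap U)\preceq m+\frac{|U|}{d}\Big(1+\frac{d\,\Xi}{J}\Big).\tag{8}$$

Take $U=\Omega$, and recall that $m\le\bar m\le J/d$. Then (5), (7) and (8) give

$$1+\|e_j\|^2\preceq J/d+(1+\|e_j\|^2)^{1/(1+2\kappa)}.$$

The exponent on the right is less than one, so $1+\|e_j\|^2\preceq J/d$ and $\Xi\preceq J/d$. Both assertions now follow from (8). At later regular steps there are fewer knots, and (5) and (7) apply again. □

### 4.4. *Approximation error.*

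In the middle third of each $s$-block fix a spike of height $s+2\eta$, with its window, as Lemma 4(b) permits. The block is *broken before $j'$* if a knot of its spike is deleted at some step $j<j'$. Let $F(s,j')$ be the number of such blocks.

LEMMA 9. *Suppose that all steps before $j'$ are regular.*

(i) *If $s=\Gamma s_1$ and $j'\le j(s_1)$, then $F(s,j')\lesssim m+\|b_{j'}\|^2/(s^2d(s))$.*

(ii) *If $s_1\le s<s_*$ and $j'\le j(s+\eta)$, then $F(s,j')\preceq m+\|b_{j'}\|^2/d(s)$.*

PROOF. For $j\le j'$ we have $b_j=b_{j'}-P_jb_{j'}$, so $|b_j|\lesssim\mathcal Mb_{j'}$ by Lemma 1. Discard the at most $m$ blocks that have a point of $S$ in their interior. For any other block $I$ and any $x\in\mathcal K_j$ within $R$ of its spike, Lemma 3(iii) gives

$$\langle g^*,u_{jx}\rangle^2\lesssim\frac{h_x^{2k}}{d(s)}\int_I(\mathcal Mb_{j'})^2.\tag{9}$$

The integrals in (9) sum to $O(\|b_{j'}\|^2)$.

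Suppose that a spike of height $t\ge\Gamma s'$, where $s'\ge s_0$, first loses a knot at a regular step $j<j(s')$. Then $h_{x_j}=k$ and $|\langle g_j,u_j\rangle|\lesssim s'$. By (4) and Lemma 7, $|\langle Ke_j,u_j\rangle|\lesssim1$. For $\Gamma$ large, (6) and Lemma 6(b) therefore imply

$$|\langle g^*+f_j,u_j\rangle|\gtrsim t.\tag{10}$$

To prove (i), apply (10) with $s'=s_1$ and $t=s$. By Lemma 7, only $O(m)$ regular steps have $|\langle f_j,u_j\rangle|>1$. Each remaining broken block has $|\langle g^*,u_j\rangle|\gtrsim s$, and summing (9) gives (i).

For (ii), let $j$ be the step at which a given block is first broken. We claim that some $x\in\mathcal K_j$ within $R$ of its spike satisfies

$$|\langle g^*+f_j,u_{jx}\rangle|>\eta/4.\tag{11}$$

If $j<j(s_0)$, this follows from (10) with $s'=s_0$. So let $j\ge j(s_0)$, and suppose that (11) fails for all such $x$. By (4) and Lemma 8, $|\langle Ke_j,u_{jx}\rangle|\preceq d(s_0)^{-1/2}$, which is at most $\eta/4$ when $A_1$ is large. Also $\omega_{jx}=1+o(1/\lambda)$. Thus $W_j(x)^{1/2}$ differs from $|\langle\xi,u_{jx}\rangle|$ by at most $\eta/2+o(\eta)$.

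If there is another knot within $R$ of the spike, then by Lemma 6(a) and (b) its statistic is smaller than that of $x_j$, since $s\ge\Gamma(\log\lambda)^{1/2}$. This contradicts the choice of $x_j$. If there is none, Lemma 6(c) gives $W_j(x_j)^{1/2}>s+\eta$, which contradicts $j<j(s+\eta)$. The claim follows.

Choose one vector $u_{jx}$ satisfying (11) for each broken block. The points $x$ lie in distinct blocks and have $h_x\lesssim R$. By the first bound in Lemma 2(ii), these vectors satisfy the hypothesis of Lemma 7 with $E\lesssim R$. Hence $|\langle f_j,u_{jx}\rangle|>\eta/8$ for only $\preceq m$ of them. For the rest $|\langle g^*,u_{jx}\rangle|\ge\eta/8$, and summing (9) gives (ii). □

PROOF OF PROPOSITION 1. Let $j'\le j_*$, and suppose that all earlier steps are regular. We show that $j'$ is regular.

Fix $j_1\le j_2\le j'$ and a level $s$ with $d(s)\le J$. For each point of $S$, take an $s$-block containing it. Adjoin blocks in each direction until $2q+1$ blocks not broken before $j_2$ have been added in that direction, or the copy ends. The union $U$ of all these blocks satisfies

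$$|U|\lesssim d(s)\{F(s,j_2)+qm\}.\tag{12}$$

Let $\mathcal N$ be the set of steps $j\in[j_1,j_2)$ at which $I_{x_j}$ meets $S$. Every unbroken block has a knot of $\mathcal K_j$ in its interior, so $I_{x_j}\subset U$ for $j\in\mathcal N$. By Lemma 3(ii), the other steps contribute at most one to $\sum_j\langle g^*,u_j\rangle^2$. By Lemma 3(i) and Bessel's inequality,

$$\sum_{j\in\mathcal N}\|Ku_j\|^2\lesssim\frac{|U|+1}{J},\qquad\sum_{j\in\mathcal N}\langle\xi,u_j\rangle^2\lesssim\|\xi1_U\|^2+1\lesssim|U|+1.\tag{13}$$

Now (6), Lemma 7 and the first bound in (13) give

$$\|b_{j_2}\|^2-\|b_{j_1}\|^2\lesssim m+\sum_{j\in\mathcal N}\big\{W_j(x_j)+\langle\xi,u_j\rangle^2\big\}+\frac{|U|+1}{J}\max_{j_1\le j<j_2}\|e_j\|^2.\tag{14}$$

*The early steps.* Take $j_1=0$, $j_2=\min(j',j(s_1))$ and $s=\Gamma s_1$. Here $W_j(x_j)\le s_1^2$, $\#\mathcal N\lesssim|U|$ and $\|e_j\|^2\lesssim J$. By (12)–(14) and Lemma 9(i),

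$$\|b_{j_2}\|^2\lesssim m+s_1^2|U|\lesssim s_1^2\,d(\Gamma s_1)\,qm+\Gamma^{-2}\|b_{j_2}\|^2.$$

For $\Gamma$ large the last term is absorbed on the left. Thus $\|b_{j_2}\|^2\le\lambda^{A'}m$, where $A'$ depends on $\Gamma$ and $A_1$ but not on $A_2$.

*The later steps.* For each level $s\in[s_1,s_*)$ with $j(s)<j'$, take $j_1=j(s)$ and $j_2=\min(j',j(s+\eta))$. By (5), each summand in (14) is $O(\lambda)$. By Lemma 8, $\#\mathcal N\preceq m+|U|/d(s)$ and $\|e_j\|^2\preceq J/d(s)$. So (12), (14) and Lemma 9(ii) give

$$\|b_{j_2}\|^2-\|b_{j_1}\|^2\preceq m+F(s,j_2)\preceq m+\lambda^{-A_1}\|b_{j'}\|^2.$$

There are at most $2\lambda$ levels. Adding the increments, we obtain

$$\|b_{j'}\|^2\le\lambda^{A'}m+\lambda^M\big(m+\lambda^{-A_1}\|b_{j'}\|^2\big).$$

For $A_1$ large the last term is absorbed. For $A_2$ large it then follows that $D_{j'}\le2m+2\|b_{j'}\|^2\le\bar m$.

By induction $j_*$ is regular. Lemma 8 with $s=s_*$ now gives $\#\mathcal K_{j_*}+\|e_{j_*}\|^2\preceq\bar m$. □

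## 5. Rates of convergence.

Put $\sigma_n=(J/n)^{1/2}$. We identify a list of components $(g_1,\dots,g_L)$ with the function on $\Omega$ that equals $g_l(y/J)/\sigma_n$ on the $l$th copy. Given weights $w_l$ on $[0,1]$, put $w(y)=w_l(y/J)$ on that copy. Then $\|g\|^2=n\sum_l\int_0^1g_l^2w_l$. The symbol $\|\cdot\|_\infty$ refers to the rescaled function, and $\|g\|_\infty\lesssim\|g\|$ on $\mathbb S_0$.

Let $\theta=P_{\mathcal K_0}\alpha$, and let $S$ attain the minimum in (1). Then

$$\|\theta-\alpha\|^2+\|\theta-P_S\theta\|^2+1+\#S\lesssim n\Delta_n(\alpha).\tag{15}$$

### 5.1. *White noise.*

PROOF OF THEOREM 2. Here $L=1$ and $w=1$, and (15) is an equality. Condition 3 holds with $K=0$, $r_j=0$, $\omega_{jx}=1$ and $m=n\Delta_n(\alpha)$. Since $2\ell(g_j)-2\ell(g_{j+1})=W_j(x_j)<2\lambda$ for $j<j_*$, the selection criterion decreases strictly up to $j_*$. Hence $\hat\jmath\ge j_*$, and

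$$\|g_{\hat\jmath}-g_{j_*}\|^2=2\ell(g_{j_*})-2\ell(g_{\hat\jmath})\le2\lambda\,\#\mathcal K_{j_*}.$$

The result follows from (15) and Proposition 1, whose event does not involve $\alpha$. □

### 5.2. *Partial likelihood.*

Set $\pi_t(\mathbf x)=f_{\mathbf X}(\mathbf x)P(Y\ge t\mid\mathbf X=\mathbf x)e^{\alpha(\mathbf x)}$. This function is Hölder continuous and bounded away from zero and infinity, uniformly in $t\le\tau$. Let $w_l$ be the $l$th marginal of $\int_0^\tau\pi_t\,d\Lambda_0(t)$. On the original scale, the information per observation is

$$\mathcal I(h,h')=\int_0^\tau\Big\{\int hh'\pi_t-\frac{\int h\pi_t\int h'\pi_t}{\int\pi_t}\Big\}\,d\Lambda_0(t).$$

Define $K$ by

$$\langle(I+K)h,h'\rangle=n\mathcal I(h,h')+n\sum_l\int h_lw_l\int h_l'w_l.$$

The products $h_lh_l'$ in the first term of $\mathcal I$ account exactly for the identity operator. Every other term is a double integral against a bounded Hölder kernel, so $K$ has the form required in Section 4. Also $\mathcal I(h,h)$ is bounded below by a multiple of the variance of $h$ under the uniform distribution, which is the sum of the variances of the $h_l$. Thus $I+K$ is coercive.

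By Lemma 1 and Condition 2, $\|\theta-\alpha\|_\infty\lesssim1$ and hence $\|\theta-\alpha\|^2\lesssim J$. Condition 2 also gives $\lambda\asymp\log n$ and $\sigma_n^2\le J^{-1-4\epsilon}$. The next two lemmas are proved in Section A.2.

LEMMA 10. *With probability tending to one, for all $h,h'\in\mathbb S_0$ and all $g$ with $\sigma_n\|g-\alpha\|_\infty\le1$,*

$$|H_g(h,h')-n\mathcal I(h,h')|\lesssim\sigma_n\big(\lambda^{1/2}+\|g-\alpha\|_\infty\big)\|h\|\|h'\|.$$

LEMMA 11. *On an enlarged probability space there is a noise $\xi$ as in Section 4 such that*

$$\sup_{h\in\mathbb S_0,\ \|h\|=1}|\ell'(\theta)h-\langle\xi,h\rangle|=O_P(1+\|\theta-\alpha\|).$$

PROOF OF THEOREM 1. Adding constants to the components changes neither $\ell$ nor the Wald statistics. In this proof we therefore normalize every $g$ so that $g-\theta$ is orthogonal to the constants on each copy. The forms $n\mathcal I$ and $\langle(I+K)\cdot,\cdot\rangle$ agree when one argument is such a difference. For normalized $g\in\mathbb S_0$, define $\Phi(g)\in\mathbb S_0$ by

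$$\ell'(g)h=\langle\xi-(I+K)(g-\theta)+\Phi(g),h\rangle,\qquad h\in\mathbb S_0.$$

We work on the event, whose probability tends to one, on which the conclusions of Lemmas 4 and 10 hold and $\|\Phi(\theta)\|^2\le\lambda(1+\|\theta-\alpha\|^2)$.

*Localization.* On the ball $\|g-\theta\|\le\lambda J^{1/2}$, Lemma 10 shows that $H_g$ is within a factor $1+O(J^{-\epsilon})$ of $I+K$ in normalized directions. It also gives

$$\|\Phi(g)-\Phi(g')\|\lesssim\sigma_n\big(\lambda^{1/2}+\|g-\theta\|_\infty+\|g'-\theta\|_\infty\big)\|g-g'\|.\tag{16}$$

On this ball, $\ell(g)-\ell(\theta)\le M(\lambda J)^{1/2}\|g-\theta\|-\|g-\theta\|^2/M$. By concavity, for every normalized $g\in\mathbb S_0$,

$$\ell(\theta)-\ell(g)\le O(\lambda J)\quad\text{implies}\quad\|g-\theta\|^2=O(\lambda J).\tag{17}$$

In particular, $\ell$ tends to $-\infty$ at infinity. It is strictly concave, because the null space of $H_g$ does not depend on $g$. So every $g_j$ exists uniquely.

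Suppose that $\|e_j\|^2=O(\lambda J)$ and $W_j(x_j)\le2\lambda$. Let $v$ attain (3) at $x_j$ and be orthogonal to the constants. Then $\|v\|^2\lesssim\lambda$, $\ell'(g_j)v=0$ and $g_j-v\in\mathbb S(\mathcal K_{j+1})$. Taylor's formula gives

$$2\ell(g_j)-2\ell(g_{j+1})\le(1+o(1))W_j(x_j).\tag{18}$$

Since $\ell(g_0)\ge\ell(\theta)$, induction using (17) and (18) shows that $\ell(\theta)-\ell(g_j)\le2\lambda j$ and $\|e_j\|^2\lesssim\lambda J$ for $j\le j(\sqrt{2\lambda})$. For $i<j$ in this range, $\ell'(g_i)(g_j-g_i)=0$, so strong concavity gives

$$\|g_j-g_i\|^2\lesssim\ell(g_i)-\ell(g_j)\lesssim\lambda(j-i).\tag{19}$$

*Verification of Condition 3.* Take $r_j=\Phi(g_j)$ and $m=\lambda^2n\Delta_n(\alpha)$. Part (i) is the likelihood equation.

For (ii), write $u=u_{jx}$. By (3), $W_j(x)=(1+O(J^{-\epsilon}))\,\mu\,\langle g_j,u\rangle^2$, where

$$\mu=\min\{\langle(I+K)v,v\rangle:v\in\mathbb S(\mathcal K_j),\ \langle v,u\rangle=1\}.$$

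Coercivity and the choice $v=u$ give $1\lesssim\mu\le1+\|Ku\|$. For the minimizing $v$, the Cauchy–Schwarz inequality gives

$$1=\langle v,(I+K)u\rangle-\langle v,Ku\rangle\le\mu^{1/2}(1+M\|Ku\|).$$

Since $\|Ku\|\lesssim(h_x/J)^{1/2}$ by (4), part (ii) follows.

For (iii), write $e_j=(P_j\theta-\theta)+P_j(\xi+r_j-Ke_j)$. Lemma 1, (5) and the bound $\|e_j\|^2\lesssim\lambda J$ give

$$\|e_j\|_\infty\lesssim D_j^{1/2}+\lambda^{1/2}+\|r_j\|.$$

By (16), $\|r_j\|\le\|\Phi(\theta)\|+o(1)(\lambda^{1/2}+\|e_j\|_\infty)$. Together these imply $\|e_j\|_\infty^2\lesssim D_j+m/\lambda$ and $\|r_0\|^2\lesssim m/\lambda$. Then (16) and (19) yield

$$\|r_j-r_i\|^2\lesssim\sigma_n^2\lambda(j-i)(m+D_j),$$

which gives (iii) because $\sigma_n^2\le J^{-1-4\epsilon}$.

*Selection.* By (15), Proposition 1 applies. For $j<j_*$, the right side of (18) is at most $(2+o(1))\log J<\log n$. Hence BIC decreases strictly up to $j_*$, and $\hat\jmath\ge j_*$. The definition of $\hat\jmath$ gives

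$$2\ell(g_{j_*})-2\ell(g_{\hat\jmath})\le(\log n)\,\#\mathcal K_{j_*}=O(\lambda J).$$

By (17), $g_{\hat\jmath}$ lies in the ball, and as in (19), $\|g_{\hat\jmath}-g_{j_*}\|^2\lesssim\lambda\,\#\mathcal K_{j_*}$. Thus $\|g_{\hat\jmath}-\alpha\|^2$ is at most $n\Delta_n(\alpha)$ times a power of $\lambda$. Dividing by $n$ and centering the components, which can only reduce their $L_2$ errors, completes the proof. □

PROOF OF COROLLARY 1. Condition 2 holds in each case. For (i), use about $n^{1/(2p+1)}$ nearly equally spaced grid knots in (1).

In (ii) and (iii), a component is a polynomial plus $\int(\cdot-t)_+^{k-1}d\mu(t)$ for a finite signed measure $\mu$. We use the quasi-interpolant described in Section A.1. On the full grid it changes $(\cdot-t)_+^{k-1}$ only on $O(1)$ cells near $t$, and there by $O(J^{1-k})$. The result has $O(1)$ knots and squared $L_2$ error $O(J^{1-2k})=O(1/n)$. This proves (iii).

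For (ii), let $r=\lceil n^{1/(2k+1)}\rceil$. Treat in the same way the part of $\mu$ on the $O(r)$ cells of $|\mu|$-mass greater than $1/r$. For the rest of $\mu$, choose $O(r)$ grid knots so that each knot interval has length and mass $O(1/r)$. The quasi-interpolant on these knots has uniform error $O(r^{-k})$. Hence $\Delta_n(\alpha)\lesssim r^{-2k}+r/n$. □

## APPENDIX

### A.1. Proofs of Lemmas 1, 2 and 3.

We use three published facts.

1. There are functions $\chi_i$, supported in the support of $N_i$, with $\|\chi_i\|_\infty\lesssim1/h_i$ and $\int\chi_iN_{i'}=\operatorname{ind}(i=i')$. This is due to de Boor; see Chapter 4 of Schumaker (1981). It implies the Riesz basis property. It also shows that the quasi-interpolant $\sum_i(\int\chi_if)N_i$ is local and bounded and reproduces polynomials.
2. The unweighted $L_2$ projection onto splines of order $k$ has $L_\infty$ norm bounded in terms of $k$ alone [Shadrin (2001)].
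3. If a band matrix and its inverse have bounded $\ell_\infty$ operator norms, then the entries of the inverse decay geometrically away from the diagonal, with constants depending only on these bounds and the bandwidth [Demko (1977)].

For $w=1$, Lemma 1 is due to Passenbrunner and Shadrin (2014), whose argument we adapt. Related perturbations of Shadrin's theorem are given by Keryan and Passenbrunner (2018).

PROOF OF LEMMA 1. Rescale the interval to $[0,1]$; the Hölder constant of $w$ is then bounded. Let $(t_i)$ be the knot sequence, and let $P$ and $P^0$ be the weighted and unweighted projections. Let $\|f\|_\infty\le1$, $g=Pf=\sum c_iN_i$ and $\tilde g=\sum c_iw(t_i)N_i$. Since $P^0(wg)=P^0(wf)$,

$$wg=P^0(wf)+(I-P^0)(wg-\tilde g).$$

Here $\|wg-\tilde g\|_\infty\lesssim\max_i|c_i|h_i^\kappa$, and $|c_i|\lesssim\min(\|g\|_\infty,h_i^{-1/2})$ by fact 1. Fact 2 now gives $\|g\|_\infty\lesssim h^\kappa\|g\|_\infty+h^{-1/2}$ for every $h\in(0,1)$. Choosing $h$ small shows that $P$ is uniformly bounded on $L_\infty$.

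Apply this to $f=w^{-1}\sum z_ih_i\chi_i$ for bounded $(z_i)$. It follows that the band matrix $(\langle N_i,N_{i'}\rangle/h_i)$ has a bounded inverse on $\ell_\infty$. By fact 3 and symmetry,

$$|a_{ii'}|\lesssim\gamma^{|i-i'|}/\max(h_i,h_{i'}).\tag{20}$$

Let $i<i'$, and let $I=[t_\nu,t_{\nu+1}]$ be a longest knot interval in $[t_i,t_{i'+k}]$, so that $h_{ii'}\le(i'-i+k)|I|$. It suffices to prove $|a_{ii'}|\lesssim\gamma^{i'-i}/|I|$ and then enlarge $\gamma$. This follows from (20) unless $i+k\le\nu<i'$.

In that case restrict $N_i^*=\sum_ra_{ir}N_r$ to $[t_\nu,1]$. The B-splines of this subinterval are the $N_r$ with $r\ge\nu$, which are orthogonal to $N_i^*$, and $k-1$ boundary B-splines whose supports contain $I$. By (20), the inner product of $N_i^*$ with each of the latter is $O(\gamma^{\nu-i})$. Applying (20) on the subinterval, we find that the coefficient $a_{ii'}$ of $N_{i'}$ is $O(\gamma^{i'-\nu}|I|^{-1}\gamma^{\nu-i})$, as required.

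Finally, $Pf=\sum a_{ii'}\langle f,N_{i'}\rangle N_i$, and $|\langle f,N_{i'}\rangle|/h_{ii'}\lesssim\mathcal Mf$ on the support of $N_i$. □

PROOF OF LEMMA 2. The divided difference formula for B-splines shows that, if $x$ is a knot of $N_i$, then $|\beta_x(N_i)|=h_i/\prod|t-x|$. The product is over the other $k$ knots of $N_i$, with multiplicity, and its largest factor lies between $h_i/2$ and $h_i$. Hence

$$|\beta_x(B_i)|\asymp h_i^{-1/2}/\Pi_i,$$

where $\Pi_i\ge1$ is the product of the $k-1$ smallest factors. The B-spline formed by $x$ and its $k$ nearest knots minimizes $\Pi_i$ and has length at most $2h_x$. So the vector $z=(\beta_x(B_i))$, which has $k+1$ nonzero entries, satisfies

$$|z_i|\lesssim(h_x/h_i)^{1/2}|z|,\qquad h_x^{-k}\lesssim|z|\lesssim1.$$

Up to sign, $u_x$ is the representer of $\beta_x$ on $\mathbb S(\mathcal K)$ divided by its norm, and that norm is $\asymp|z|$. This proves (iii).

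The inverse Gram matrix of the $B_i$ has entries $O(\gamma^{|i-i'|}(h_ih_{i'})^{1/2}/h_{ii'})$ by Lemma 1. Also $h_{ii'}\ge h_{ix}$ when $z_{i'}\ne0$. Therefore

$$|c_i|\lesssim\gamma^{|i-i_x|}(h_ih_x)^{1/2}/h_{ix}.$$

This gives (i), since $h_i\le h_{ix}$. It gives the first part of (ii), since $h_i^{1/2}|\langle f,B_i\rangle|/h_{ix}\lesssim\mathcal Mf$ on $[x,x+1]$. The second part follows from (i), Young's inequality and $\sum\langle f,B_i\rangle^2\lesssim\|f\|^2$. □

PROOF OF LEMMA 3. Part (i) follows from Lemma 2(i) when $q$ is a large multiple of $\lambda$.

In (ii), $b$ agrees on $I_x$ with a member of $\mathbb S(\mathcal K)$. Let $\tilde b$ be the sum of those terms of its B-spline expansion that are supported in $I_x$. By fact 1, $\|\tilde b\|\lesssim\|b\|$, and $\tilde b=b$ within $q-k$ knots of $x$. The spline $P_{\mathcal K}g^*+\tilde b$ has no knot at $x$, so it is orthogonal to $u_x$, as is $b$. Thus

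$$|\langle g^*,u_x\rangle|=|\langle b-\tilde b,u_x\rangle|\lesssim\gamma^q\|b\|.$$

In (iii), the restriction of $b$ to $I$ is a spline with knots in $\mathcal K$. It is orthogonal to every B-spline of $I$ whose support does not reach an endpoint of $I$. Expand it using Lemma 1 on $I$. At a point of the middle third, every nonzero term has $h_{ii'}\ge|I|/3$, so $|b|\lesssim|I|^{-1}\int_I|b|$ there. Moreover,

$$|\beta_x(P_{\mathcal K}g^*)|=|\beta_x(b)|\lesssim\sup_{[x-1,x+1]}|b|.$$

Now apply Lemma 2(iii) and the Cauchy–Schwarz inequality. □

### A.2. Proofs of Lemmas 10 and 11.

In these proofs, function values are on the original scale. Put

$$S_r(t,h)=n^{-1}\sum_i\operatorname{ind}(Y_i\ge t)e^{\alpha(\mathbf X_i)}h(\mathbf X_i)^r,\qquad r=0,1,2.$$

We use the matrix Bernstein inequality [Tropp (2012)]. For independent centered symmetric $p\times p$ matrices of norm at most $b$, whose second moments have a sum of norm at most $v$, the norm of the sum exceeds $z$ with probability at most $2p\exp\{-z^2/(2v+2bz/3)\}$.

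PROOF OF LEMMA 10. The quantity $H_g(h,h)$ is the sum over failures of the variance of $h$ in the risk set, under weights proportional to $e^g$. Since a variance is a minimum over centering constants, $H_g(h,h)$ and $H_\alpha(h,h)$ differ by a factor of at most $\exp(2L\sigma_n\|g-\alpha\|_\infty)$. By polarization it suffices to treat $g=\alpha$ and $h=h'$ with $\|h\|^2=n$. Such functions satisfy $h^2\lesssim J$.

For fixed $t$, the Bernstein inequality gives

$$\sup_h|S_2(t,h)-ES_2(t,h)|\lesssim\sigma_n\lambda^{1/2}\tag{21}$$

with probability at least $1-n^{-2}$. The sets $\{Y\ge t\}$ can be bracketed, to within probability $1/n$, by $O(n)$ sets of the form $\{Y\ge t\}$ or $\{Y>t\}$. Within a bracket $ES_2$ changes by $O(J/n)$. By monotonicity, (21) holds uniformly in $t$ with probability tending to one. The space contains the constants, so the same bound holds for $S_0$ and $S_1$.

As $ES_0\gtrsim1$ on $[0,\tau]$, the risk set variance is uniformly within $O(\sigma_n\lambda^{1/2})$ of the variance $v_t(h)$ under the density proportional to $\pi_t$. Finally, $n^{-1}\sum_i\delta_iv_{Y_i}(h)$ is an average of independent bounded quadratic forms with mean $\mathcal I(h,h)$. A second application of the Bernstein inequality completes the proof. □

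PROOF OF LEMMA 11. On the event of the preceding proof, the Cauchy–Schwarz inequality and the bound $S_0\gtrsim1$ give

$$|\ell'(\theta)h-\ell'(\alpha)h|^2\lesssim H_\alpha(\theta-\alpha,\theta-\alpha)\|h\|^2\lesssim\|h\|^2\sum_i(\theta-\alpha)^2(\mathbf X_i).$$

The last sum has expectation $O(\|\theta-\alpha\|^2)$.

Let $V_i(t)=\delta_i\operatorname{ind}(Y_i\le t)-e^{\alpha(\mathbf X_i)}\Lambda_0(t\wedge Y_i)$ be the counting process martingales. Then

$$\ell'(\alpha)h=\sum_l\sum_iV_i(\tau)h_l(X_{il})-\sum_i\int_0^\tau\frac{S_1(t,h)}{S_0(t,h)}\,dV_i(t).$$

View the last term as a martingale with values in the dual of $\mathbb S_0$. With probability tending to one, its integrand has squared norm $O(1/n)$ for all $t$, because $(S_1/S_0)^2\le S_2/S_0\lesssim\|h\|^2/n$. The trace of its predictable variation is then bounded. By Lenglart's inequality [Andersen, Borgan, Gill and Keiding (1993)], its norm is $O_P(1)$.

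For the first term, fix $l$ and condition on $X_{1l},\dots,X_{nl}$. The $V_i(\tau)$ remain independent, bounded and centered. For each cell, let $\phi$ be a vector of $k$ orthonormal pieces supported on that cell, so that $|\phi|\lesssim\sigma_n$. The vectors $\sum_iV_i(\tau)\phi(X_{il})$ for different cells are conditionally independent. Since $E(V_i(\tau)^2\mid\mathbf X_i)=P(\delta_i=1\mid\mathbf X_i)$, the definition of $w_l$ shows that each conditional covariance matrix $\Sigma$ has mean $I$. By Bernstein's inequality, $\Sigma=I+O(\sigma_n\lambda^{1/2})$ in all cells with probability tending to one.

We now use a theorem of Zaitsev (1987). Given $z>0$, a sum of independent centered vectors in $\mathbb R^k$ of length at most $b$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $z$ with probability at most $M_k\exp\{-z/(M_kb)\}$. Apply this independently in each cell with $z=M\sigma_n\lambda$, and multiply the Gaussian vector by $\Sigma^{-1/2}$. Where $\Sigma$ is singular, use an independent standard Gaussian vector instead.

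The resulting vectors are independent and standard normal, and they define $\xi$ on the $l$th copy. The total squared coupling error is $O_P(J\sigma_n^2\lambda^2)=o_P(1)$. The construction can be carried out separately for each $l$, because no independence between copies is required. □
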